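# Sharp step-size threshold of hybrid steepest descent for smooth convex minimization over the fixed point set of an averaged mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Iemoto, Hishinuma and Iiduka proved weak convergence of a hybrid steepest descent iteration by assuming, among other things, that its displacement is $o(r_n)$, where $r_n$ is the step size. We determine when this hypothesis is automatic.

Fix the relaxation parameter, and let $r_n$ decrease to zero with $r_n-r_{n+1}=O(r_n/n)$. Consider the minimization of convex functions with Lipschitz gradient over fixed point sets of averaged mappings with bounded range in Hilbert spaces. We prove that $nr_n^2\to\infty$ is necessary and sufficient for each of the following to hold on this whole class: the displacement is $o(r_n)$; all weak cluster points are solutions; the iterates converge weakly to the solution whenever it is unique. Thus $r_n=cn^{-p}$ works exactly for $0<p<1/2$. Every nonincreasing square-summable sequence fails on some problem in the class.

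The last two conclusions extend to Fréchet gradients that are bounded on bounded sets. No prescribed nonincreasing null sequence works for all hemicontinuous gradients or, without relaxation, for all strongly nonexpansive mappings. A feedback rule does work for cocoercive operators and strongly nonexpansive mappings with bounded range.

**MSC:** 47H05; 47H09; 47J20; 47J25

**Keywords:** variational inequality; fixed point set; hybrid steepest descent method; strongly nonexpansive mapping; step size

## 1 Introduction

Let $H$ be a real Hilbert space, $T\colon H\to H$ a nonexpansive mapping, and $A\colon H\to H$ a monotone, hemicontinuous operator. This paper concerns the problem

$$\text{find } u\in \mathrm{Fix}(T)\text{ such that }\langle v-u,Au\rangle\ge0\text{ for all }v\in\mathrm{Fix}(T). \tag{1}$$

For $A=\nabla g$, this is the minimization of the convex function $g$ over $\mathrm{Fix}(T)$. The projection onto $\mathrm{Fix}(T)$ is seldom available, so the *hybrid steepest descent method* uses $T$ in its place. With a relaxation parameter $\alpha\in[0,1)$, it reads

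$$y_n=T(x_n-r_nAx_n),\qquad x_{n+1}=\alpha x_n+(1-\alpha)y_n. \tag{2}$$

Yamada's original method [2] is the case $\alpha=0$, written in the variable $x_n-r_nAx_n$. Its strong convergence is well understood when $A$ is strongly monotone and Lipschitz continuous [2, 3].

Less is known without strong monotonicity. Ogura and Yamada [4] treated convex functions with Lipschitz gradient in *finite dimension*. For an attracting nonexpansive mapping with a bounded fixed point set, they showed that the distance to the solution set tends to zero if $\sum r_n=\infty$ and $\sum r_n^2<\infty$.

In infinite dimension, one line of work imposes a geometric summability condition of Attouch–Czarnecki type [5]. Under such a condition, recent diagonal methods give weak convergence of the iterates for convex objectives [6], and of weighted averages for monotone operators [7]. Another line of work changes the iteration by adding a viscosity term [8, 9].

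Iemoto, Hishinuma and Iiduka [1], extending [10], kept the iteration unchanged. They allowed $T$ to be strongly nonexpansive and $A$ to be merely monotone and hemicontinuous. Their weak convergence theorems use summable or square-summable step sizes, and all of them assume

$$\lim_{n\to\infty}\frac{\|x_n-y_n\|}{r_n}=0. \tag{3}$$

A hypothesis of the same kind appears in Moudafi [11]. Condition (3) refers to the generated sequence, and in [1] it is checked only numerically. This leaves two questions. Which step sizes force (3)? Which step sizes make (2) solve the problem?

We show that these questions have the same answer. Let $r_n$ decrease to zero with $r_n-r_{n+1}=O(r_n/n)$, and consider all problems in which $T$ is averaged with bounded range and $A$ is the Lipschitz gradient of a convex function. By Corollary 4.1, the following are equivalent:

- $nr_n^2\to\infty$;
- condition (3) always holds;
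- all weak cluster points are always solutions;
- the iterates converge weakly to the solution whenever it is unique.

No error bound or geometric condition is used. The counterexamples cover every nonincreasing square-summable sequence. Hence the theorem of [4] does not extend to infinite dimension, even for the weak topology.

The exponent has a simple origin. An averaged mapping may damp a component rotating at frequency $r_n$ at a rate as low as $r_n^2$. If $nr_n^2$ stays bounded, such a component can survive for $n$ iterations and then displace the iterate. The scale $n^{-1/2}$ is familiar from the asymptotic regularity of a single averaged mapping [12]. To our knowledge, it has not been identified as the boundary between convergence and failure of (2).

We also settle the roles of the two generalities of [1], again for nonincreasing step sizes tending to zero.

- *The operator.* The cluster point theorem extends to Fréchet gradients that are bounded on bounded sets (Theorem 3.2). For hemicontinuous gradients, every prescribed step-size sequence fails on some problem (Theorem 4.1).
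- *The mapping.* For $\alpha=0$ and mappings whose modulus of strong nonexpansivity has power type $q$, the threshold is $nr_n^q\to\infty$. For $\alpha=0$ and general strongly nonexpansive mappings, no prescribed sequence works. A feedback rule does work if $T$ has bounded range and $A$ is cocoercive (Theorem 3.3).

The relaxation parameter is constant throughout. When (1) has several solutions, we identify the weak cluster points but do not claim that there is only one.

Section 2 collects definitions and known facts. Section 3 proves the convergence theorems. Section 4 constructs the counterexamples and derives the threshold, and Section 5 summarizes the results.

## 2 Preliminaries

We write $t_+:=\max\{t,0\}$. A *step-size sequence* is a nonincreasing sequence $\{r_n\}\subset(0,1)$ with $r_n\to0$, and $s_n:=\sum_{k\le n}r_k$. The sequence is *regular* if $r_n-r_{n+1}=O(r_n/n)$. For $q\ge2$, we use the condition

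$$\lim_{n\to\infty}\big(r_{n+1}^{-q}-r_n^{-q}\big)=0. \tag{4}$$

Its analogue for $q=1$ is Lions' step-size condition [13]. Condition (4) implies $nr_n^q\to\infty$. The converse holds for regular sequences, because then $r_{n+1}^{-q}-r_n^{-q}=O(r_n^{-q}/n)$.

### 2.1 Strongly nonexpansive mappings and their type

A nonexpansive mapping $T$ is *strongly nonexpansive* if, for bounded sequences $\{v_n\}$ and $\{v_n'\}$, the relation $\|v_n-v_n'\|-\|Tv_n-Tv_n'\|\to0$ implies $(I-T)v_n-(I-T)v_n'\to0$. It is *averaged* if $T=(1-t)I+tS$ with $t\in(0,1)$ and $S$ nonexpansive. It is *firmly nonexpansive* if one can take $t=1/2$.

We say that $T$ has *type* $q\ge2$ if, on each bounded set, there is $\kappa>0$ such that

$$\|Tx-Tx'\|^2\le\|x-x'\|^2-\kappa\|(I-T)x-(I-T)x'\|^q.$$

Averaged mappings have type $2$, and hence every type $q\ge2$. Mappings of type $q$ are strongly nonexpansive. By the triangle inequality, their compositions have type $q$.

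We use the following known facts [14, 15].

- Compositions and convex combinations of strongly nonexpansive mappings are strongly nonexpansive. If two such mappings have a common fixed point, the fixed points of their composition are their common fixed points.
- If $S$ is strongly nonexpansive and has a fixed point, then $S^{n+1}x-S^nx\to0$ for all $x$.
- If $T$ is nonexpansive and $v_n-Tv_n\to0$, then the weak cluster points of a bounded sequence $\{v_n\}$ lie in $\mathrm{Fix}(T)$.
- A nonexpansive mapping with bounded range has a fixed point.

### 2.2 Variational inequalities and monotone operators

Let $\mathrm{VI}(\mathrm{Fix}(T),A)$ denote the solution set of (1), where $A$ is monotone and hemicontinuous, that is, weakly continuous along line segments. By Minty's lemma, $u\in\mathrm{Fix}(T)$ is a solution if and only if $\langle v-u,Av\rangle\ge0$ for all $v\in\mathrm{Fix}(T)$. A solution exists if $\mathrm{Fix}(T)$ is nonempty and bounded [16].

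The operator $A$ is *$\gamma$-cocoercive*, with $\gamma>0$, if $\langle Ax-Ax',x-x'\rangle\ge\gamma\|Ax-Ax'\|^2$ for all $x,x'$. In this case $I-rA$ is averaged for $0<r\le\gamma$. The gradient of a continuous, Gâteaux differentiable convex function is monotone and hemicontinuous [15]. If it is Lipschitz continuous, it is cocoercive [17].

We say that $A$ has *property* (P) *at* $u$ if, for bounded $\{v_n\}$,

$$\langle Av_n-Au,v_n-u\rangle\to0\quad\Longrightarrow\quad Av_n\to Au.$$

Suppose that $A$ has this property and is bounded on bounded sets. Then, for each bounded set $V$ and each $\varepsilon>0$, there is $K_\varepsilon$ with

$$\|Av-Au\|^2\le\varepsilon+K_\varepsilon\langle Av-Au,v-u\rangle\qquad(v\in V). \tag{5}$$

**Example 2.1** Cocoercive operators have property (P) everywhere. The gradient $A$ of a convex function $g$ has property (P) at each point $u$ of Fréchet differentiability. This is Šmulyan's classical argument: two applications of the gradient inequality give

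$$\langle Av_n-Au,h\rangle\le\langle Av_n-Au,v_n-u\rangle+g(u+h)-g(u)-\langle Au,h\rangle.$$

Take the supremum over $\|h\|=t$, divide by $t$, and let $n\to\infty$ and then $t\to0$.

## 3 Convergence analysis over the fixed point set

In this section, $T$ is nonexpansive, and $A$ is monotone, hemicontinuous and bounded on bounded sets. We assume that (1) has a solution $u$ and that $\{r_n\}$ is a step-size sequence. We study the algorithm of [1] with constant relaxation.

**Algorithm 3.1**

Step 0. Fix $\alpha\in[0,1)$ and $x_1\in H$. Put $\lambda:=1-\alpha$ and $n:=1$.

Step 1. Compute $y_n:=T(x_n-r_nAx_n)$ and $x_{n+1}:=\alpha x_n+\lambda y_n$.

Step 2. Increase $n$ by one and return to Step 1.

If $T$ has bounded range, then a solution exists and $\{x_n\}$ is bounded automatically. For bounded $\{x_n\}$, put

$$M:=\sup_n\|Ax_n\|,\qquad d_n:=x_{n+1}-x_n=\lambda(y_n-x_n),\qquad S_r:=\alpha I+\lambda T(I-rA).$$

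Nonexpansivity of $T$ and convexity of $\|\cdot\|^2$ give, for $v\in\mathrm{Fix}(T)$,

$$2\lambda r_n\langle Ax_n,x_n-v\rangle\le\|x_n-v\|^2-\|x_{n+1}-v\|^2+M^2r_n^2. \tag{6}$$

Also, $\|S_rx_n-S_{r'}x_n\|\le M|r-r'|$. If $A$ is $\gamma$-cocoercive and $r_k\le\gamma$, then $S_{r_k}$ is nonexpansive, so

$$\|d_{k+1}\|\le\|d_k\|+M(r_k-r_{k+1}). \tag{7}$$

We begin with three lemmas. Part (i) of the first is the argument of [1].

**Lemma 3.1**

(i) *If $\{x_n\}$ is bounded and (3) holds, then $x_n-Tx_n\to0$ and $\limsup_n\langle Ax_n,x_n-v\rangle\le0$ for all $v\in\mathrm{Fix}(T)$. Every weak cluster point of $\{x_n\}$ solves (1).*

(ii) *Let $A$ have property* (P) *at $u$. Suppose that $\{v_n\}$ is bounded, $v_n-Tv_n\to0$, and $\limsup_n\langle Av_n,v_n-u\rangle\le0$. Then $Av_n\to Au$, and every weak cluster point of $\{v_n\}$ solves (1). If $A=\nabla g$, then $g(v_n)\to g(u)$.*

*Proof* (i) We have $\|x_n-Tx_n\|\le\|x_n-y_n\|+Mr_n\to0$. The right-hand side of (6) is $o(r_n)$, which gives the second assertion. A weak cluster point $\bar x$ lies in $\mathrm{Fix}(T)$, and monotonicity gives $\langle Av,\bar x-v\rangle\le0$. Minty's lemma applies.

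(ii) The weak cluster points lie in $\mathrm{Fix}(T)$, so $\liminf_n\langle Au,v_n-u\rangle\ge0$. It follows that both $\langle Av_n-Au,v_n-u\rangle$ and $\langle Au,v_n-u\rangle$ tend to zero. Hence $Av_n\to Au$. For $v\in\mathrm{Fix}(T)$,

$$\langle Av,v-v_n\rangle\ge\langle Av_n,v-v_n\rangle\to\langle Au,v-u\rangle\ge0,$$

and Minty's lemma applies again. Finally, $g(v_n)-g(u)$ lies between $\langle Au,v_n-u\rangle$ and $\langle Av_n,v_n-u\rangle$. □

**Lemma 3.2** *Let $q\ge2$, and suppose that $\alpha>0$ or that $T$ has type $q$. On each bounded set there is $\kappa>0$ such that, for all $r\in[0,1]$,*

$$\begin{aligned}&\|S_rx-S_rx'\|^2+\kappa\|(I-S_r)x-(I-S_r)x'\|^q\\&\qquad\le\|x-x'\|^2-2\lambda r\langle Ax-Ax',x-x'\rangle+2\lambda r^2\|Ax-Ax'\|^2.\end{aligned} \tag{8}$$

*Proof* Put $X:=x-x'$, $B:=Ax-Ax'$, $Z:=X-rB$, and $Y:=T(x-rAx)-T(x'-rAx')$. Then

$$\begin{aligned}\|S_rx-S_rx'\|^2&=\alpha\|X\|^2+\lambda\|Y\|^2-\alpha\lambda\|X-Y\|^2,\\ \|Y\|^2&\le\|Z\|^2-\kappa_0\|Z-Y\|^q,\\ \|Z\|^2&=\|X\|^2-2r\langle B,X\rangle+2r^2\|B\|^2-\|X-Z\|^2,\end{aligned}$$

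where $\kappa_0\ge0$, and $\kappa_0>0$ if $\alpha=0$. All these vectors are bounded and $q\ge2$. Thus

$$\alpha\|X-Y\|^2+\kappa_0\|Z-Y\|^q+\|X-Z\|^2$$

dominates a positive multiple of $\|X-Y\|^q$. Since $(I-S_r)x-(I-S_r)x'=\lambda(X-Y)$, inequality (8) follows. □

The main estimate compares the sequence with its own translates in time.

**Lemma 3.3** *Under the assumptions of Lemma 3.2, let $\{x_n\}$ be bounded. Let $n,J\in\mathbb N$ satisfy $N:=\lceil J^q\rceil<n$, and put*

$$\eta:=NJ\max_{n-N\le k\le n+J}(r_k-r_{k+1})+r_{n-N}^2\sum_{k=n-N}^{n+J}\|Ax_k-Au\|^2.$$

*There is a constant $C$, independent of $n$ and $J$, such that*

$$\min_{n-N\le k<n}\|d_k\|\le\frac{C(1+\eta)}{J}, \tag{9}$$

$$\|x_{n+j}-x_n\|^2\le C(1+\eta)^2\frac{j^2}{J^2}+C\eta\qquad(0\le j\le J). \tag{10}$$

*The second term of $\eta$ may be omitted if $A$ is $\gamma$-cocoercive and $r_{n-N}\le\gamma$.*

*Proof* The value of $C$ may change from line to line. Let $W:=\{n-N,\dots,n-1\}$, $k\in W$, and $0\le j\le J$. Apply (8) to $x_{k+j}$ and $x_k$ with $r=r_k$. The point $S_{r_k}x_{k+j}$ differs from $x_{k+j+1}$ by at most $M(r_k-r_{k+j})$. By boundedness and monotonicity,

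$$\|x_{k+j+1}-x_{k+1}\|^2+\kappa\|d_{k+j}-d_k\|^q\le\|x_{k+j}-x_k\|^2+e_{k,j}, \tag{11}$$

where

$$e_{k,j}:=C(r_k-r_{k+j})+2r_k^2\|Ax_{k+j}-Ax_k\|^2.$$

In the cocoercive case, the last two terms of (8) have a nonpositive sum, so the second term of $e_{k,j}$ is not needed. In both cases, $\sum_{k\in W}e_{k,j}\le C\eta$.

For vectors $a_k$ indexed by $k\in W$, write $[a_k]:=(N^{-1}\sum_{k\in W}\|a_k\|^q)^{1/q}$. Summing (11) over $W$ gives

$$[d_{k+j}-d_k]\le C(1+\eta)/J\qquad(0\le j\le J).$$

Now use the identity

$$d_k=\frac{x_{k+J}-x_k}{J}-\frac1J\sum_{j=0}^{J-1}(d_{k+j}-d_k).$$

Minkowski's inequality yields $[d_k]\le C(1+\eta)/J$, which proves (9).

The same bound follows for $[d_{k+j}]$, and so $[x_{k+j}-x_k]\le C(1+\eta)j/J$. Choose $k\in W$ at which $\|x_{k+j}-x_k\|$ is smallest. Summing (11) from this $k$ to $n-1$ proves (10). □

We can now derive (3) from the step sizes alone.

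**Theorem 3.1** *Let $q\ge2$, and suppose that $\alpha>0$ or that $T$ has type $q$. Let $A$ be cocoercive, let (4) hold, and let $\{x_n\}$ be bounded. Then (3) holds, $Ax_n\to Au$, and every weak cluster point of $\{x_n\}$ solves (1).*

*Proof* Fix $L\ge1$ and put $J:=\lceil L/r_n\rceil$. Then $N=O(r_n^{-q})=o(n)$. For $n-N\le k\le n+J$, condition (4) gives $|r_k^{-q}-r_n^{-q}|=o(r_n^{-q})$. By the mean value theorem,

$$r_k-r_{k+1}\le q^{-1}r_k^{q+1}(r_{k+1}^{-q}-r_k^{-q}).$$

Hence, uniformly in this range of $k$,

$$r_k/r_n\to1,\qquad NJ(r_k-r_{k+1})\to0. \tag{12}$$

Thus $\eta$, with its second term omitted, tends to zero. From (7) and (9),

$$\|d_n\|\le\frac{C(1+\eta)}{J}+M(r_{n-N}-r_n)\le\Big(\frac CL+o(1)\Big)r_n.$$

Since $C$ does not depend on $L$, we obtain (3). Lemma 3.1 gives the remaining assertions. □

**Remark 3.1** Let $q=2$ and $r_n=cn^{-p}$ with $0<p<1/2$. The choice $J:=\lceil n^{(1+p)/3}\rceil$ gives $N=o(n)$ and $\eta=O(1)$. The same proof then yields $\|x_n-y_n\|/r_n=O(n^{-(1-2p)/3})$.

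Without cocoercivity, $S_r$ need not be nonexpansive and (7) is lost. Estimate (10) takes its place.

**Theorem 3.2** *Suppose that $\alpha>0$ or that $T$ is averaged. Let $A$ have property* (P) *at $u$, let (4) hold with $q=2$, and let $\{x_n\}$ be bounded. Then $x_n-Tx_n\to0$, and every weak cluster point of $\{x_n\}$ solves (1). If the solution is unique, then $x_n\rightharpoonup u$.*

*In particular, this applies when $A=\nabla g$ and $g$ is Fréchet differentiable at $u$. In that case, $g(x_n)\to g(u)$.*

*Proof* There are three steps:

(a) $x_n-Tx_n\to0$.

(b) $\omega_n:=\max\{\|x_{n+j}-x_n\|:0\le j\le\lceil1/r_n\rceil\}\to0$.

(c) The weak cluster points are solutions.

(a) Apply (8) with $r=0$ and $x'=u$ on a ball centered at $u$ that contains $\{x_n\}$. The displacements along an orbit of $S_0$ are nonincreasing. Summation therefore gives $\|S_0^{m+1}x_n-S_0^mx_n\|\le Cm^{-1/2}$ for all $m,n$. Also, $\|x_{n+m}-S_0^mx_n\|\le mMr_n$. Hence

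$$\limsup_{n\to\infty}\|x_n-S_0x_n\|\le Cm^{-1/2}$$

for every $m$. Since $I-S_0=\lambda(I-T)$, this proves (a). Consequently, $\liminf_n\langle Au,x_n-u\rangle\ge0$.

(b) Fix $L\ge1$ and choose $J$ and $N$ as in Theorem 3.1. Then (12) holds and $Nr_n^2=O(1)$. Sum (6), with $v=u$, over $n-N\le k\le n+J$. Together with the last conclusion of (a), this gives

$$\sum_{k=n-N}^{n+J}r_k\langle Ax_k-Au,x_k-u\rangle\le O(1)+o(Nr_n).$$

Multiply by $r_n$ and use (12) and (5). We obtain

$$r_n^2\sum_{k=n-N}^{n+J}\|Ax_k-Au\|^2\to0.$$

Thus $\eta\to0$, and (10) gives $\limsup_n\omega_n^2\le4C/L^2$. Since $L$ is arbitrary, (b) follows.

(c) Sum (6), with $v=u$, over $n\le k<n+\lceil1/r_n\rceil$. The right-hand side tends to zero by (b), while the sum of these $r_k$ tends to $1$. We can therefore select $k(n)$ in this range with

$$\limsup_{n\to\infty}\langle Ax_{k(n)},x_{k(n)}-u\rangle\le0.$$

Lemma 3.1(ii) applies to $v_n:=x_{k(n)}$. Since $\|x_n-v_n\|\le\omega_n\to0$, the two sequences have the same weak cluster points. The statements about $g$ follow from Example 2.1 and the Lipschitz continuity of $g$ on bounded sets. □

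For a general strongly nonexpansive mapping, (3) can be enforced by feedback. Reducing a parameter after a residual test is a known device in Tikhonov methods [18]. Here the reductions are small enough to control every iterate.

**Theorem 3.3** *Let $T$ be strongly nonexpansive with bounded range, and let $A$ be $\gamma$-cocoercive. Choose $0<r_1\le\min\{\gamma,1/2\}$ and put*

$$r_{n+1}:=\begin{cases}r_n-r_n^2&\text{if }\|x_n-y_n\|\le r_n^2,\\ r_n&\text{otherwise.}\end{cases}$$

*Then $r_n\to0$, $\|x_n-y_n\|=O(r_n^2)$, and every weak cluster point of $\{x_n\}$ solves (1).*

*Proof* For $0<r\le\gamma$, the mapping $T(I-rA)$ is strongly nonexpansive and has bounded range. Hence $S_r$ is strongly nonexpansive and has a fixed point. If $r_n$ were eventually constant, then $d_n\to0$, which would force another reduction. There are therefore infinitely many reductions, and $r_n\to0$.

Let $m$ be the last index before $n$ at which the test is passed. Then $r_n\ge r_m/2$, and (7) gives

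$$\|d_n\|\le(1+M)r_m^2\le4(1+M)r_n^2.$$

Lemma 3.1(i) completes the proof. □

## 4 Counterexamples

Fix $\alpha\in[0,1)$ and a step-size sequence, which need not be regular. A *counterexample* consists of a separable Hilbert space, a linear nonexpansive mapping $T$, a continuous convex function $g$, and a starting point, with the following properties:

- $g$ is Gâteaux differentiable, and $A:=\nabla g$ is bounded on bounded sets;
- Problem (1) has exactly one solution;
- the sequence generated by Algorithm 3.1 is bounded and has a weak cluster point that is not the solution.

By Lemma 3.1(i), condition (3) fails in every counterexample.

**Theorem 4.1** *There is a counterexample of each of the following kinds.*

(i) *If $\liminf_n nr_n^2<\infty$, one with $T$ firmly nonexpansive and $A$ Lipschitz continuous.*

(ii) *If $\alpha=0$, $q\ge2$ and $\liminf_n nr_n^q<\infty$, one with $T$ of type $q$ and $A$ Lipschitz continuous.*

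(iii) *If $\alpha=0$, one with $T$ strongly nonexpansive and $A$ Lipschitz continuous.*

(iv) *In all cases, one with $T$ firmly nonexpansive and $A$ hemicontinuous.*

The construction uses infinitely many components. Each is driven away from zero, later crosses a fixed hyperplane, and finally decays. The function $g$ turns these crossings into displacements along $\mathrm{Fix}(T)$.

A *cell* is a tuple $(E,U,b,c,G)$. Here $E$ is a separable Hilbert space, $U$ is a linear operator on $E$ with $\|U\|<1$, and $b,c\in E$ with $\|c\|=1$. The function $G\colon E\to[0,\infty)$ is convex and continuously differentiable, and it vanishes near $0$. A *damped orbit* of the cell is any sequence with $z_1=0$ and

$$z_{n+1}=\alpha z_n+\lambda U\big(z_n-r_n(\nu_n\nabla G(z_n)+\mu_nc-b)\big), \tag{13}$$

where $0\le\nu_n\le1$ and $0\le\mu_n\le(\langle c,z_n\rangle-1)_+$. The bound on $\mu_n$ ensures that

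$$\|z_n-r_n\mu_nc\|\le\|z_n\|. \tag{14}$$

The *free orbit* $\{\zeta_n\}$ is the one with $\nu_n=1$ and $\mu_n=0$. We put $f_n:=\langle c,\zeta_n\rangle$.

**Lemma 4.1** *Suppose that there is $K\ge1$ such that, for every $l\in\mathbb N$, some cell and some integers $l<m<m'$ satisfy:*

(A) *$\|b\|\le l^{-2}$, $\|I-U\|\le l^{-1}$, $G$ is $K$-Lipschitz, and all damped orbits are bounded by $K$;*

(B) *$G(\zeta_n)=0$ for $n\le l$, and $f_n\le1$ for $n<m$;*

(C) *$\sum_{m\le n<m'}r_n\le K$ and $\sum_{m\le n<m'}r_n(f_n-1)_+\ge1$.*

*Then there is a counterexample with $T=I_{\mathbb R}\oplus\bigoplus_jU_j$, where the $U_j$ come from these cells. This $T$ is strongly nonexpansive. If $G=0$ in every cell, then $A$ is Lipschitz continuous.*

*Proof* We (a) choose the cells, (b) define the problem, (c) bound the iterates, and (d) exclude weak convergence to the solution.

(a) By (14), every damped orbit satisfies

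$$\|z_{n+1}\|\le(\alpha+\lambda\|U\|)\|z_n\|+(K+1)r_n.$$

The damped orbits of a fixed cell therefore tend to zero uniformly. Choose cells $j=1,2,\dots$ successively, with parameters $l_j\ge2^j$. Take $l_{j+1}>m_j'$ so large that all damped orbits of cell $j$ satisfy

$$\|z_n\|\le2^{-j}\quad\text{and}\quad G_j(z_n)=0 \tag{15}$$

for $n\ge l_{j+1}$.

The gradient $\nabla G_j$ vanishes wherever $G_j$ does. By (B), each damped orbit equals the free orbit for $n\le l_j$, and its norm there is at most $l_j\|b_j\|$. Thus (15) also holds for $n\le l_j$.

(b) Let $H:=\mathbb R\oplus\bigoplus_jE_j$, with elements $(t,z)$, $z=(z^j)_j$. Then $\mathrm{Fix}(T)=\mathbb R\times\{0\}$.

Suppose that $\{v_n\}$ is bounded and $\|v_n\|-\|Tv_n\|\to0$. Each $E_j$-component of $v_n$ tends to zero because $\|U_j\|<1$. Since $\|I-U_j\|\to0$, we get $(I-T)v_n\to0$. By linearity, $T$ is strongly nonexpansive.

Put $b:=(b_j)_j$ and define

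$$Q:=\{(t,z):\langle c_j,z^j\rangle\le1+t\text{ for all }j\},\qquad \bar G(z):=\Big(\sum_jG_j(z^j)^2\Big)^{1/2},$$

$$g(t,z):=\tfrac12t^2+\tfrac12\operatorname{dist}((t,z),Q)^2+\bar G(z)-\langle b,z\rangle.$$

The function $\bar G$ is convex and $K$-Lipschitz. By dominated convergence, $z\mapsto(G_j(z^j))_j\in\ell^2$ is Gâteaux differentiable, and its derivative vanishes at its zeros. Hence $\bar G$ is Gâteaux differentiable. The $j$th component of its gradient is $\nu^j\nabla G_j(z^j)$, where $\nu^j:=G_j(z^j)/\bar G(z)$, or $\nu^j:=1$ if $\bar G(z)=0$.

The other terms of $g$ are convex and have Lipschitz gradients. Since $g(t,0)\ge t^2/2$ and $g(0,0)=0$, the origin is the only solution.

For $t\ge0$, let $\mu\ge0$ be the unique solution of

$$\mu=\sum_j\mu^j,\qquad \mu^j:=(\langle c_j,z^j\rangle-1-t-\mu)_+. \tag{16}$$

Only finitely many terms can be nonzero. The point $(t+\mu,(z^j-\mu^jc_j)_j)$ belongs to $Q$. Subtracting it from $(t,z)$ leaves a nonnegative combination of outer normals to the active constraints, so it is the projection onto $Q$. Therefore

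$$A(t,z)=\big(t-\mu,\ (\mu^jc_j+\nu^j\nabla G_j(z^j)-b_j)_j\big).$$

(c) Start at $x_1=0$ and write $x_n=(t_n,z_n)$. Let $\mu_n$ and $\mu_n^j$ be the quantities (16) at $x_n$. By induction,

$$t_{n+1}=(1-\lambda r_n)t_n+\lambda r_n\mu_n\ge0, \tag{17}$$

and each $\{z_n^j\}_n$ is a damped orbit. At any time, (15) holds for all cells except at most one. Hence $\|z_n\|^2\le K^2+1$ and $\mu_n\le K$. By (17), $t_n\le K$ as well.

(d) Suppose that $t_n\to0$, and let $W_j:=\{m_j,\dots,m_j'-1\}$. Summing (17) and using (C), we find

$$\sum_{n\in W_j}r_n\mu_n\to0\qquad(j\to\infty). \tag{18}$$

For $l_j\le n\le l_{j+1}$, all other cells satisfy (15), so $\nu_n^j=1$. By (B), $z_n^j=\zeta_n^j$ for $n\le m_j$. For $n\in W_j$, the monotonicity of $\nabla G_j$ and the bounds in (A) give

$$\|z_{n+1}^j-\zeta_{n+1}^j\|^2\le\|z_n^j-\zeta_n^j\|^2+4Kr_n\mu_n+9K^2r_n^2.$$

Since $\sum_{W_j}r_n^2\le Kr_{m_j}\to0$, it follows from (18) that $\max_{n\in W_j}\|z_n^j-\zeta_n^j\|\to0$.

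By (16), $\langle c_j,z_n^j\rangle-1\le t_n+2\mu_n$. Hence $(f_n^j-1)_+\le2\mu_n+o(1)$ uniformly on $W_j$. Together with (18), this contradicts (C). Thus $t_n\not\to0$, and $\{x_n\}$ has a nonzero weak cluster point. □

We next construct three families of cells. Each depends on a large integer $N$, and the constant $K$ will not depend on $N$. We usually specify $R:=\alpha I+\lambda U$, which determines $U=I-(I-R)/\lambda$. In every family, $\|I-U\|\to0$ as $N\to\infty$, so $\|U^{-1}\|\le2$ for large $N$.

**Example 4.1** (*Two rates of decay*) Suppose that $\sum r_n=\infty$ and $Nr_N\le C_0$ for infinitely many $N$. For such an $N$, put $m:=N+1$, and let $m'$ be the least integer with $\sum_{9N<n<m'}r_n\ge1$. Take $E:=\mathbb R^2$, $G:=0$, and

$$R:=\operatorname{diag}(\rho_1,\rho_2),\qquad \rho_1:=1-\frac1{4m'},\qquad\rho_2:=1-\frac1{4N},$$

$$\lambda Ub:=\frac{4\sqrt2}{s_N}(1,1),\qquad c:=\frac{(1,-1)}{\sqrt2}.$$

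For large $N$, the operator $U$ is diagonal with entries in $(0,1)$, so it is firmly nonexpansive. Moreover, $\|b\|\to0$ and

$$f_n=\frac4{s_N}\sum_{k<n}r_k\big(\rho_1^{n-1-k}-\rho_2^{n-1-k}\big).$$

All terms are nonnegative. For $n\le N$, each difference is at most $1/4$, so $f_n\le1$. For $9N<n<m'$ and $k\le N$, it is at least $3/4-e^{-2}>1/2$, so $f_n\ge2$. Also, $\sum_{m\le n<m'}r_n\le8C_0+2$. This proves (B) and (C).

By (14), a damped orbit satisfies $\|z_{n+1}\|\le\rho_1\|z_n\|+8r_n/s_N$. Consequently,

$$\|z_n\|\le\frac8{s_N}(s_{m'}+4m'r_{m'})\le\frac{40s_{m'}}{s_N}\le80$$

for large $N$. Hence (A) holds.

The other two families use a traveling wave. Assume that $nr_n\to\infty$. Given $N_0$, let $N$ be the first of $2N_0,4N_0,\dots$ with $r_{N/2}\le2r_N$. It exists, since otherwise $nr_n$ would decrease along this sequence. Its minimality gives $Nr_N\le2N_0r_{N_0}$, and hence

$$Nr_N^q\le2N_0r_{N_0}^q\qquad(q\ge2). \tag{19}$$

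Put $w:=\lceil1/r_N\rceil$ and $\theta:=1/w$. As $N_0\to\infty$, we have $w\to\infty$ and $N\theta\to\infty$. Furthermore,

$$\theta\le r_n\le4\theta\qquad(N/2\le n\le N). \tag{20}$$

Regard $E_0:=L^2([-1,1],d\xi/2;\mathbb C)$ as a real Hilbert space. Let $V(t)$ be multiplication by $e^{-\mathrm it\xi}$, and let $h(\xi):=\sqrt3(1-|\xi|)$. Then $\|h\|=1$ and

$$F(t):=\langle h,V(t)h\rangle=\frac{6(t-\sin t)}{t^3}.$$

The function $F$ is even and positive. It satisfies $F\ge1/2$ on $[-1,1]$ and

$$F(t)\le\frac{C}{(1+|t|)^2},\qquad |F'(t)|\le\frac{CF(t)}{1+|t|}. \tag{21}$$

For $0<\delta\le\theta$, put $R_0:=e^{-\delta}V(\theta)$ and $U_0:=I-(I-R_0)/\lambda$. The operator $U_0$ multiplies by numbers $\omega$ satisfying $|1-\omega|\le2\theta/\lambda$ and $\operatorname{Re}(1-\omega)\ge\delta/(2\lambda)$. If $\delta\ge8\theta^2/\lambda$, then $\operatorname{Re}(1-\omega)\ge|1-\omega|^2$. Thus

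$$\delta\ge8\theta^2/\lambda\quad\Longrightarrow\quad U_0\text{ is firmly nonexpansive and }\|U_0\|^2\le1-\delta/2. \tag{22}$$

If $\alpha=0$, then $\|U_0\|=e^{-\delta}<1$ without this restriction.

**Example 4.2** (*A wave that arrives late*) Fix $D\ge1$ and put $\delta:=D/N$, so that $\delta\le\theta$ for large $N$. Assume that $\alpha=0$ or $\delta\ge8\theta^2/\lambda$. With a constant $\Gamma>0$ to be chosen, take

$$E:=E_0,\quad U:=U_0,\quad G:=0,\quad c:=-V(N\theta)h,\quad \lambda Ub:=\frac{\Gamma w}{s_w}(I-R_0)h.$$

Then $\|\lambda Ub\|\le2\Gamma/s_w\to0$. Put $\Phi(t):=e^{-\delta t}F((N-t)\theta)$. Since $\langle c,R_0^kh\rangle=-\Phi(k)$, we have

$$f_n=\frac{\Gamma w}{s_w}\sum_{k<n}r_k\big(\Phi(n-k)-\Phi(n-k-1)\big). \tag{23}$$

For $0\le t\le N$, we have $\delta\le2D\theta/(1+(N-t)\theta)$. Hence (21) gives $|\Phi'(t)|\le C\theta(1+(N-t)\theta)^{-3}$. Any $w$ consecutive step sizes have sum at most $s_w$. Grouping the terms of (23) accordingly, we obtain

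$$|f_n|\le C\Gamma\sum_{i\ge0}\big(1+(N-n)\theta+i\big)^{-3}\le\frac{C_1\Gamma}{(1+(N-n)\theta)^2}\qquad(n\le N), \tag{24}$$

where $C_1$ depends only on $D$.

On the other hand, (23) telescopes when summed over $n$. Using $s_N/s_w\le N\theta$ and (21), we get, for large $N$,

$$\begin{aligned}\theta\sum_{n\le N}f_n&=\frac\Gamma{s_w}\sum_{k<N}r_k\big(\Phi(N-k)-\Phi(0)\big)\\&\ge\Gamma\Big(\frac{e^{-D}}2-N\theta F(N\theta)\Big)\ge\frac{\Gamma e^{-D}}4.\end{aligned} \tag{25}$$

Choose an integer $\Lambda$ so large that $\Gamma:=\Lambda^2/C_1$ satisfies $\Gamma e^{-D}/4\ge2\Lambda+1$. Put $m:=N-\Lambda w+1$ and $m':=N+1$. For large $N$, we have $m\ge N/2$.

By (24), $f_n\le1$ for $n<m$, which is (B). Also, $\theta\sum_{n<m}|f_n|\le\Lambda$. Therefore (25) gives $\theta\sum_{m\le n<m'}(f_n-1)\ge1$. Together with (20), this proves (C).

It remains to bound the damped orbits. For $n\le w$, inequality (14) gives $\|z_n\|\le2\Gamma$. For $n\ge w$, put $p_n:=\Gamma wr_nh/s_w$. Then

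$$p_n=R_0p_n+r_n\lambda Ub,\qquad\langle c,p_n\rangle\le0,\qquad\|p_n\|\le\Gamma,\qquad\sum_{n\ge w}\|p_{n+1}-p_n\|\le\Gamma.$$

Consequently,

$$z_{n+1}-p_n=\alpha(z_n-p_n)+\lambda U(z_n-p_n-r_n\mu_nc).$$

If $\mu_n>0$, then $r_n\mu_n\le\langle c,z_n-p_n\rangle$. Thus $\|z_{n+1}-p_n\|\le\|z_n-p_n\|$ in all cases. It follows that $\|z_n\|\le5\Gamma$, and (A) holds.

When $nr_n^2\to\infty$, firm nonexpansivity destroys this wave before it arrives. The last family replaces it by $w^2$ small waves, which are launched at different times and arrive together. As in the lower-bound constructions of [19], a maximum of affine functions supplies one new direction at each step.

**Example 4.3** (*Many waves that arrive together*) Suppose that $nr_n^2\to\infty$. Put

$$\delta:=8\theta^2/\lambda,\qquad\Gamma:=8e^{16/\lambda}/\lambda,\qquad i_0:=N-2w^2,\qquad\mathcal I:=\{i_0,\dots,i_0+w^2-1\}.$$

For large $N$, we have $i_0\ge N/2$ and $\delta\le\theta$. Let $E:=\mathbb R\oplus\bigoplus_{i\in\mathcal I}E_0$, with elements $(\tau,v)$. For positive numbers $\delta'$ and $\beta$ to be chosen, define

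$$U:=(1-\delta')\oplus\bigoplus_{i\in\mathcal I}U_0,\qquad b:=(\beta,0),\qquad c:=\big(0,(-\theta V((N-i)\theta)h)_{i\in\mathcal I}\big).$$

Then $\|c\|=1$. Let $h_i$ be the copy of $h$ in the $i$th summand, with $h_i:=0$ for $i\notin\mathcal I$.

We first prescribe points $\zeta_n=(\tau_n,v_n)$ for $n\le N$. Put $\sigma_n:=0$ for $n<i_0$ and $\sigma_n:=\beta n/(2N)$ for $i_0\le n\le N$. Let

$$\tau_1:=0,\qquad\tau_{n+1}:=(1-\lambda\delta')\tau_n+\lambda(1-\delta')r_n(\beta-\sigma_n).$$

Choose $\delta'\le\theta$ so small that $\tau_1<\dots<\tau_N$. By homogeneity, this choice does not depend on $\beta$. Then take $\beta:=\min\{\delta',\theta^2\}$. By (22), $U$ is firmly nonexpansive and $\|U\|<1$.

Define the $i$th component of $v_n$ to be $0$ for $n\le i$, and

$$-\Gamma r_iR_0^{n-1-i}(R_0-\alpha I)h\qquad\text{for }n>i.$$

By (21), $F(t+\theta)/F(t)\to1$ uniformly in $t$. Hence, for large $N$, all $k\ge1$, and all real $t$,

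$$\frac\lambda2\le\frac{\langle V(t)h,R_0^{k-1}(R_0-\alpha I)h\rangle}{e^{-\delta k}F(k\theta-t)}\le1. \tag{26}$$

In particular, $\langle h_i,v_n\rangle\le0$, with equality for $i=n$.

We now define $G$ so that these points form the free orbit. Take the convex piecewise affine function on $\mathbb R$ that is initially zero and whose slope changes to $\sigma_i$ at $(\tau_{i-1}+\tau_i)/2$, for $i_0\le i\le N$. Let $\ell_i$ be its affine piece of slope $\sigma_i$, and put

$$G_0(\tau,v):=\max\Big\{0,\ \max_{i_0\le i\le N}\big(\ell_i(\tau)+\Gamma\langle h_i,v\rangle\big)\Big\}.$$

At $\zeta_n$, the unique maximal term is $0$ if $n<i_0$, and is the $n$th term otherwise.

The function $G_0$ depends on finitely many coordinates. Convolve it in those coordinates with a symmetric mollifier of sufficiently small support, and call the result $G$. Then $G$ is smooth, convex, nonnegative and $(\Gamma+1)$-Lipschitz. It equals $G_0$ near each of $\zeta_1=0,\zeta_2,\dots,\zeta_N$. Thus $\nabla G(\zeta_n)=(\sigma_n,\Gamma h_n)$. Since $\lambda U_0=R_0-\alpha I$, induction shows that the prescribed points are the free orbit.

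By (20) and (26),

$$f_n\le4\Gamma F((N-n)\theta)\quad(n\le N),\qquad f_n\ge\frac{\Gamma\lambda}{4}e^{-2\delta w^2}=2\quad(N-w<n\le N).$$

Choose an integer $\Lambda\ge1$ with $4\Gamma F\le1$ on $[\Lambda,\infty)$. Then (B) and (C) hold for large $N$, with $m:=N-\Lambda w+1$ and $m':=N+1$.

Finally, let $(\tilde\tau_n,\tilde v_n)$ be a damped orbit. We have $0\le\partial_\tau G\le\beta/2$ and $\|\nabla_vG\|\le\Gamma$, so $|\tilde\tau_n|\le\beta/\delta'\le1$. Convexity gives $\langle\nabla G(z),z\rangle\ge0$, and hence $\langle\nabla_vG,\tilde v_n\rangle\ge-\beta/2$ along the orbit.

For $n\le i_0$, we have $\tilde v_n=0$. For $n\ge i_0$, we have $r_n\le4\theta$ and $\mu_n\le\|\tilde v_n\|$. Expanding (13) and using (14) and (22), we obtain

$$\begin{aligned}\|\tilde v_{n+1}\|^2&\le(1-4\theta^2)\|\tilde v_n\|^2+\theta^2\big(1+32\Gamma\|\tilde v_n\|+16\Gamma^2\big)\\&\le(1-2\theta^2)\|\tilde v_n\|^2+\theta^2(1+144\Gamma^2).\end{aligned}$$

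Therefore $\|\tilde v_n\|^2\le(1+144\Gamma^2)/2$, and (A) holds.

*Proof of Theorem 4.1* If $\sum r_n<\infty$, take $H=\mathbb R$, $T=I$, $g(t)=t^2/2$ and $x_1=1$. Then $x_n\to\prod_k(1-\lambda r_k)>0$, which settles all four assertions.

If $\sum r_n=\infty$ and $\liminf_n nr_n<\infty$, Lemma 4.1 and Example 4.1 give a firmly nonexpansive $T$ and a Lipschitz continuous $A$. This again settles all four. We may therefore assume that $nr_n\to\infty$.

For (i), inequality (19) provides arbitrarily large $N$ with $N\theta^2\le C_0$, for some constant $C_0$. Use Example 4.2 with $D:=\max\{1,8C_0/\lambda\}$. By (22), all $U_j$ are firmly nonexpansive, and so is $T$.

For (iii), use Example 4.2 with $D:=1$.

For (ii), do the same with $N\theta^q\le C_0$, as (19) permits. Put $a_j:=\|I-U_j\|\le2\theta_j$. Then $1-\|U_j\|^2\ge\delta_j\ge a_j^q/(2^qC_0)$. For $x=(t,z)$, Hölder's inequality gives

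$$\|(I-T)x\|^q\le\|x\|^{q-2}\sum_ja_j^q\|z^j\|^2\le2^qC_0\|x\|^{q-2}\big(\|x\|^2-\|Tx\|^2\big).$$

Thus $T$ has type $q$.

Assertion (iv) follows from (i) unless $nr_n^2\to\infty$. In that case, use Example 4.3. □

Theorems 3.1 and 4.1 together give the threshold.

**Corollary 4.1** *Fix $\alpha\in[0,1)$ and a regular step-size sequence. Consider all Hilbert spaces, all averaged mappings $T$ with bounded range, all Lipschitz gradients $A$ of convex functions, and all starting points. The following are equivalent.*

(i) *$nr_n^2\to\infty$.*

(ii) *Algorithm 3.1 always satisfies (3).*

(iii) *Every weak cluster point of $\{x_n\}$ always belongs to $\mathrm{VI}(\mathrm{Fix}(T),A)$.*

(iv) *Whenever (1) has a unique solution, $\{x_n\}$ converges weakly to it.*

*For $\alpha=0$ and $q\ge2$, the equivalence also holds with "averaged" replaced by "of type $q$" and with $nr_n^q\to\infty$ in* (i).

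*Proof* Regularity and (i) imply (4), so Theorem 3.1 gives (ii). Lemma 3.1 shows that (ii) implies (iii). Since $\{x_n\}$ is bounded, (iii) implies (iv).

If (i) fails, take the counterexample of Theorem 4.1(i), or of Theorem 4.1(ii) for type $q$. Replace $T$ by $P_BT$, where $P_B$ is the projection onto a closed ball $B$ centered at the origin and containing all $y_n$. The new mapping has bounded range and is averaged, or of type $q$, respectively. Its fixed point set is $B\cap\mathrm{Fix}(T)$. The iterates and the unique solution are unchanged, so (iv) fails. □

**Remark 4.1** The same projection gives bounded range in Theorem 4.1(iii) and (iv). For $\alpha=0$, the feedback rule of Theorem 3.3 therefore succeeds on a class on which every prescribed step-size sequence fails.

**Remark 4.2** The counterexamples do not contradict [1], since they violate (3). The experiments discussed in [1, Remark 3.1] found (3) to hold for $r_n=n^{-p}$ with $1\le p<2$. Corollary 4.1 shows that this depends on the instances tested. Over the whole class, the valid range is $0<p<1/2$.

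## 5 Conclusion

We determined the regular step-size sequences for which hybrid steepest descent, with constant relaxation, has only optimal weak cluster points for all convex functions with Lipschitz gradient and all averaged mappings with bounded range. They are exactly those with $nr_n^2\to\infty$. The same sequences are exactly those that make the displacement hypothesis of [1] automatic on this class.

The cluster point theorem extends to Fréchet gradients that are bounded on bounded sets, but not to hemicontinuous gradients. For the unrelaxed method and general strongly nonexpansive mappings with bounded range, no prescribed step-size sequence suffices, whereas a feedback rule works for every cocoercive operator.
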